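\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\bf What Means and Covariances Certify About AUC:\\ Fair Feature Augmentation Without Binormality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that buys features to raise the AUC of a disadvantaged group may see only their class-conditional means and covariances before it pays. We determine what these statistics guarantee without assuming normality. We take them to be exact, with nonsingular covariances, and we allow a separate ranking rule for each group.

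In every dimension, a concave ROC curve is a limit of optimal ROC curves of distributions with the given moments if and only if, at every base rate, its Brier score is at most that of linear regression. We give a closed-form bound that is within a factor $\pi/2$ of the worst-case ranking error, which is one minus the optimal AUC, and a randomized pairwise rule that meets the bound. Fisher's ratio $J$ confines this error between $\frac12(1+J/2)^{-2}$ and $\frac12(1+J)^{-1}$, and both ends are sharp. Every nonconstant linear score has worst-case error at least $(1+2J)^{-1}$. When the firm also knows the distribution of its own data, we give a necessary and sufficient condition for the statistics to certify a gain in AUC. Finally, if the correlation matrices of $m$ groups have eigenvalues at least $\lambda$, a greedy procedure comes within a factor $3$ of the smallest worst-case bias $\OPT_k$ attainable with $k$ features, using at most $m\lceil(k/\lambda)\ln(1/\OPT_k)\rceil$ purchases.
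\end{abstract}

\section{Introduction}

Lenders, employers, and hospitals rank people with statistical scores, and one scoring system can rank some protected groups much more accurately than others. When the cause is that the available features say little about a group, the remedy is to obtain more features \citep{chen}. These are sold by data vendors, who do not hand over their data before they are paid. The buyer must therefore decide from a summary.

\citet{fong} designed the fairAUC procedure around this constraint. For each candidate feature, taken together with the manager's current score, the vendor reports the class means $\mu_0,\mu_1$ and the class covariances $\Sigma_0,\Sigma_1$. The manager computes Fisher's ratio
\[
J\coloneqq\Delta^\top(\Sigma_0+\Sigma_1)^{-1}\Delta,\qquad \Delta\coloneqq\mu_1-\mu_0,
\]
and buys the feature that maximizes it for the group with the lower area under the ROC curve (AUC). If the features are normal within each class and group, the best linear score has AUC $\Phi(\sqrt J)$, where $\Phi$ is the standard normal distribution function \citep{su}. The guarantees of \citet{fong} rest on this formula. Outside this binormal model they offer it as a heuristic, supported by experiments.

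Vendor data on spending, counts, and ownership are often far from normal, and a table of moments gives the buyer no way to check. This leaves a basic question: \emph{what do the summary statistics guarantee by themselves, and how should one buy on the strength of them?}

\subsection*{Our Contribution}

We answer the first question exactly, up to limits, for the whole ROC curve. We then use the answer to value and select features. Throughout, the reported moments are exact, the covariances are nonsingular, and each group may have its own ranking rule.

\subsubsection*{All ROC Curves Consistent with the Statistics}
The statistics determine the mean squared error (Brier score) of the linear regression of the label on the features, at every base rate. The optimal predictor does at least as well. Our main theorem says that, up to limits, \emph{this is the only restriction on the optimal ROC curve} (Theorem~\ref{thm:main}). Thus everything that the moments of $d$ features certify about prediction is contained in one function of one variable.

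\subsubsection*{A Certificate for AUC}
We give a formula for the worst-case ranking error that is correct within a factor $\pi/2$ in every dimension. A rule for comparing pairs, built from the statistics alone, meets this bound on every distribution with those statistics (Theorem~\ref{thm:cert}). Fisher's ratio determines the worst-case error within $0.046$, but it does not determine its order of magnitude. For large $J$ the error can be of order $1/J$ or of order $1/J^2$, while linear scores can guarantee only order $1/J$ (Theorem~\ref{thm:fisher}).

\subsubsection*{When a Purchase Is Certain to Help}
If the manager knows the distribution of the data already owned, we characterize the reports that certify a positive gain in optimal AUC (Theorem~\ref{thm:gain}). Every increase in $J$ certifies a gain exactly when the posterior probability at equal base rates is an affine function of the shared score (Corollary~\ref{cor:cal}).

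\subsubsection*{Feature Acquisition}
In the worst case over distributions, minimizing bias and raising the AUC of the worst-off group turn out to be the same problem (Corollary~\ref{cor:order}). We give a greedy procedure for it, with a guarantee against the best set of $k$ features under an eigenvalue condition. Buying by Fisher's ratio can take exponentially more purchases to reach the same guarantee (Theorem~\ref{thm:greedy}).

\section{Related Literature}

\subsection{Fair Feature Acquisition}
\citet{chen}, \citet{noriega}, and \citet{dutta} study the collection of data as a way to reduce disparities. \citet{lyu} select features for several populations through a welfare objective. These works use the data or their distribution. We follow \citet{fong}, in whose model the buyer sees only moments.

\subsection{Classification from Moments}
Chebyshev inequalities \citep{marshall} bound the error of a single classifier from means and covariances \citep{chernoff,lanckriet}, and \citet{frigyik} bound the Bayes error from moments. Such results treat one operating point at a time. The worst distribution changes with the operating point, so they do not say which entire curves can occur. The matrices $t\Sigma_1+(1-t)\Sigma_0$ that we use appear in the study of linear rules for normal data by \citet{anderson}.

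\subsection{Divergences and ROC Curves}
\citet{reid} and \citet{mullhaupt} relate ROC curves to $f$-divergences. In one dimension, \citet{nishiyamasason} and \citet{nishiyama} give sharp moment bounds for relative entropy and total variation. The upper bound in Theorem~\ref{thm:fisher}(i) also follows by applying the latter bound to a difference of Fisher scores.

In higher dimensions, the closest work is that of \citet{matsumoto} and \citet{bach}, who bound operator convex $f$-divergences in terms of a pair of positive matrices. Our canonical pair in Section~\ref{sec:cert} comes from the same simultaneous diagonalization. Those bounds are necessary conditions on an ROC curve. Our characterization supplies a converse, and our certificate concerns AUC, which is not such a divergence.

When no score is held fixed, the central step of our converse is a form of a theorem of \citet{ameur} on pairs of Hilbert norms. We prove the step directly, in a version that also prescribes covariances with the manager's score. The analysis of our procedure uses the submodularity ratio of \citet{das}.

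\section{Preliminaries and Assumptions}

\subsection{Preliminaries}
Fix a group. Let $P_0$ and $P_1$ be the laws of its data given the label $Y=0$ and $Y=1$. Let $p_0,p_1$ be their densities with respect to a common measure, and $\E_0,\E_1$ the corresponding expectations. The \emph{optimal ROC curve} $R(\alpha)$ is the largest true positive rate of a randomized test with false positive rate at most $\alpha$. By the Neyman--Pearson lemma, $R'$ is the decreasing rearrangement of the likelihood ratio $\ell=p_1/p_0$ under $P_0$.

Call $R\colon[0,1]\to[0,1]$ \emph{proper} if it is continuous, concave, and nondecreasing, with $R(1)=1$. The optimal ROC curves are exactly the proper curves: given $R$, take $P_0$ uniform on $[0,1]$ and let $P_1$ have distribution function $R$. The distance between two curves is the area between them.

\begin{definition}[\bf AUC and bias]
The optimal AUC is $\AUC\coloneqq\int_0^1R$, and the ranking error is $\err\coloneqq1-\AUC$. As in \citet{fong}, the bias among groups $g$ is $1-\min_g\AUC_g/\max_g\AUC_g$.
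\end{definition}

For a base rate $t\in(0,1)$, let $\E_t$ denote expectation when $\Pr[Y=1]=t$. The posterior is $\eta_t=tp_1/(tp_1+(1-t)p_0)$. The optimal Brier score depends only on the ROC curve:
\begin{equation}\label{eq:brier}
B_R(t)\coloneqq\E_t(Y-\eta_t)^2=t(1-t)\int_0^1\frac{R'(\alpha)}{tR'(\alpha)+1-t}\,d\alpha .
\end{equation}

\subsection{Class-conditional Means and Covariances}
\begin{definition}[\bf Report]
A report on $X\in\R^d$ consists of vectors $\mu_0,\mu_1$ and positive definite matrices $\Sigma_0,\Sigma_1$. A pair $(P_0,P_1)$ is \emph{compatible} with it if $P_y$ has mean $\mu_y$ and covariance $\Sigma_y$. A proper curve is \emph{allowed} if it is a limit of optimal ROC curves of compatible pairs. The \emph{worst-case ranking error} $e^\star$ is the supremum of $\err$ over compatible pairs.
\end{definition}

Put $\Sigma_t\coloneqq t\Sigma_1+(1-t)\Sigma_0$, and define the \emph{profile} of the report by
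\[
\kappa(t)\coloneqq t(1-t)\,\Delta^\top\Sigma_t^{-1}\Delta .
\]
Fisher's ratio records one value of the profile, since $\kappa(1/2)=J/2$. At base rate $t$, the covariance matrix of $X$ is $\Sigma_t+t(1-t)\Delta\Delta^\top$, and its covariance with $Y$ is $t(1-t)\Delta$. Hence linear regression has Brier score
\begin{equation}\label{eq:linear}
L(t)\coloneqq\min_{h\text{ affine}}\E_t(Y-h(X))^2=\frac{t(1-t)}{1+\kappa(t)} .
\end{equation}

\section{Methodology}

We state the results here and prove them in Section~\ref{sec:proofs}.

\subsection{The ROC Curves a Report Allows}

\begin{theorem}[\bf Characterization]\label{thm:main}
For every report in every dimension, a proper curve $R$ is allowed if and only if $B_R(t)\le L(t)$ for all $t\in(0,1)$, that is,
\begin{equation}\label{eq:main}
\int_0^1\frac{R'(\alpha)}{tR'(\alpha)+1-t}\,d\alpha\ \le\ \frac1{1+\kappa(t)}\qquad\text{for all }t\in(0,1).
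\end{equation}
\end{theorem}

\noindent We note three points.
\begin{enumerate}
\item The worst case of any continuous measure of the optimal ROC curve is its worst case subject to \eqref{eq:main}. This covers AUC, partial AUC, and expected cost at any base rate.
\item Limits are needed. If $\Delta=0$ and $\Sigma_0\neq\Sigma_1$, the diagonal is allowed, although no compatible pair has $P_0=P_1$.
\item The perfect curve $R\equiv1$ is always allowed. A report can show that features are informative, but never that they are uninformative.
\end{enumerate}

\begin{corollary}\label{cor:order}
\emph{(i)} Every curve allowed by one report is allowed by a second if and only if the first profile is at least the second on $(0,1)$.

\emph{(ii)} Given a report for each of two or more groups, the supremum of the bias over compatible distributions is $\max_g e_g^\star$.
\end{corollary}

Part (i) says when one purchase is safer than another for all thresholds and performance measures at once. Part (ii) supports the choice made by \citet{fong} to help the worst-off group, since doing so also minimizes worst-case bias.

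\subsection{Certifying AUC}\label{sec:cert}

The report defines two inner products, $\E_0[uv]$ and $\E_1[uv]$, on the affine functions of $X$. Choose a basis that is orthogonal for both; this is a generalized eigenvalue problem of size $d+1$. Expand the constant function in this basis and call the nonzero terms $\psi_1,\dots,\psi_r$. Under every compatible pair,
\begin{equation}\label{eq:psi}
\sum_i\psi_i=1,\qquad \E_y[\psi_i\psi_j]=0\ \ (i\ne j),\qquad p_{yi}\coloneqq\E_y\psi_i^2=\E_y\psi_i>0 .
\end{equation}
Up to second moments, the $\psi_i$ behave like the indicators of a partition. We call the probability vectors $(p_{0i})$ and $(p_{1i})$ the \emph{canonical pair}, and write $R^\circ$ for its optimal ROC curve and $e^\circ$ for its ranking error. With $\ell_i\coloneqq p_{1i}/p_{0i}$, define
\begin{equation}\label{eq:cert}
\bar e\coloneqq\sum_{i,j}\frac{p_{1i}\,p_{1j}}{\ell_i+\ell_j},
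\qquad
D(x,x')\coloneqq\sum_{i,j}\frac{\ell_i-\ell_j}{\ell_i+\ell_j}\,\psi_i(x)\psi_j(x').
\end{equation}
The \emph{bilinear rule} places $x$ below $x'$ with probability $q(D(x,x'))$, and above it otherwise. Here $q(u)=\frac12\max(1-u,0)^2$ for $u\ge0$, and $q(-u)=1-q(u)$.

\begin{theorem}[\bf Worst-case ranking error]\label{thm:cert}
For every report:
\begin{enumerate}
\item[(i)] $e^\circ\le e^\star\le\bar e\le\frac\pi2\,e^\circ$.
\item[(ii)] Under every compatible pair, the bilinear rule misorders independent $X_1\sim P_1$ and $X_0\sim P_0$ with probability at most $\bar e$.
\item[(iii)] There is a deterministic score $s$, computed from the report, with $\Pr[s(X_1)\le s(X_0)]\le64\,e^\circ$ under every compatible pair.
\end{enumerate}
\end{theorem}

No rule has worst-case error below $e^\star$, even if it is told the distribution. So using only the moments costs a factor of at most $\pi/2$ in the worst case. The bilinear rule need not be transitive. However, randomized QuickSort turns pairwise comparisons into a ranking of any finite cohort with the same expected number of misordered positive--negative pairs \citep{ailon}.

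The next result shows how much of this is visible to Fisher's ratio and to linear scores.

\begin{theorem}[\bf Fisher's ratio without normality]\label{thm:fisher}
\leavevmode
\begin{enumerate}
\item[(i)] Every report satisfies
\[
\frac1{2(1+J/2)^2}\ \le\ e^\star\ \le\ \bar e\ \le\ \frac1{2(1+J)} .
\]
\item[(ii)] For each $J_0>0$ and each of the two outer bounds, there are reports with $d\le2$ along which $J\to J_0$ and $e^\star$ tends to that bound.
\item[(iii)] For every report and every $w\ne0$, the supremum of $\Pr[w^\top X_1<w^\top X_0]$ over compatible pairs is at least $1/(1+2J)$.
\end{enumerate}
\end{theorem}

The outer bounds in (i) differ most at $J=1+\sqrt5$, where the difference is below $0.046$. Choosing the report with the largest $J$ therefore loses less than $0.046$ of worst-case optimal AUC. In relative terms the loss can be unbounded. Part (iii) applies to all nonconstant generalized linear scores with an increasing link, since the link does not change the ranking.

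\subsection{Theoretical Guarantees on Improvement of AUC}\label{sec:gain}

A manager knows more than moments about the data already owned. Call these data $W$, and suppose that their class-conditional laws are known. The manager shares a square-integrable score $S=S(W)$. The vendor returns a report on $(S,Z)$, consistent with the law of $S$, where $Z$ is a vector of features for sale. The \emph{certified gain} is
\[
\gamma\coloneqq\inf\ \bigl[\AUC(W,Z)-\AUC(W)\bigr],
\]
taken over all joint laws that agree with the laws of $W$ and with the report.

For $t\in(0,1)$ and an affine function $f$, compare two ways of predicting $Yf(S)$:
\[
B_W(t,f)\coloneqq\min_{h\text{ measurable}}\E_t\bigl(Yf(S)-h(W)\bigr)^2,
\qquad
L(t,f)\coloneqq\min_{h\text{ affine}}\E_t\bigl(Yf(S)-h(S,Z)\bigr)^2 .
\]
The manager can compute the first from the laws of $W$ and the second from the report. For each $t$, both are quadratic forms in the two coefficients of $f$.

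\begin{theorem}[\bf When a gain is certified]\label{thm:gain}
We have $\gamma>0$ if and only if $L(t,f)<B_W(t,f)$ for some $t\in(0,1)$ and some affine $f$. Moreover, for every $t\in(0,1)$,
\[
\gamma\ \ge\ \frac{3}{2t(1-t)}\max\bigl(B_W(t,1)-L(t,1),\,0\bigr)^2 .
\]
\end{theorem}

Let $J_S$ and $J_{S,Z}$ be the Fisher ratios before and after the purchase.

\begin{corollary}[\bf Which score to share]\label{cor:cal}
Let $\xi$ be the posterior of $Y$ given $W$ at base rate $1/2$. If $\xi$ is almost surely an affine function of $S$, then every report satisfies
\[
\gamma\ \ge\ \frac32\left(\frac1{2+J_S}-\frac1{2+J_{S,Z}}\right)^2,
\]
and $3/2$ is the best universal constant. Otherwise, there is a feature $Z$ with $J_{S,Z}>J_S$ and $\AUC(W,Z)=\AUC(W)$.
\end{corollary}

For example, let $W$ be binormal with equal covariances and distinct means, and let $S$ be Fisher's score. Then $\xi$ is a logistic function of $S$, so a useless feature can raise $J$. Sharing $\xi$ in place of $S$ leaves the current ranking unchanged and rules this out.

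\subsection{The certAUC Procedure}

To select features, it is convenient to use a slightly weaker certificate that is written directly in terms of the profile:
\[
I\coloneqq\int_0^1\frac{dt}{(1+\kappa(t))^2}.
\]
Lemma~\ref{lem:I} shows that $2\bar e\le I\le\frac{\pi^2}2e^\circ$.

Suppose there are $m\ge2$ groups and a finite catalog of features. For a set $Q$ of purchases, let $I_g(Q)$, $\bar e_g(Q)$, and $e^\star_g(Q)$ refer to the report for group $g$ on the owned features together with $Q$. The initial score may stand in for the owned features. The procedure needs the covariances of each candidate with all features held, whereas fairAUC uses only those with the current score.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Procedure: certAUC.} Start with $Q=\emptyset$. In each round, while features remain:
\begin{enumerate}
\item Find a group $g$ that maximizes $I_g(Q)$.
\item Buy a feature $j\notin Q$ that minimizes $I_g(Q\cup\{j\})$, and add it to $Q$.
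\end{enumerate}
At the end, rank each group with its bilinear rule.}}
\end{center}

For $k\ge1$, let $\OPT_k\coloneqq\min_{|T|\le k}\max_ge_g^\star(T)$. By Corollary~\ref{cor:order}, this is the smallest worst-case bias attainable with $k$ purchases.

\begin{theorem}[\bf Guarantee for certAUC]\label{thm:greedy}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that, in each class and group, the correlation matrix of the owned and catalog features has eigenvalues at least $\lambda>0$. After at most $m\lceil(k/\lambda)\ln(1/\OPT_k)\rceil$ rounds,
\[
\max_g\bar e_g(Q)\le3\,\OPT_k .
\]
Hence, under all compatible distributions, the bias and each group's error under its bilinear rule are at most $3\,\OPT_k$.
\item[(ii)] For every integer $K\ge2$ there is an instance with $m=2$, $\lambda=1$, and $\OPT_2=\Theta(K^{-2})$ with the following property. Always buying the feature that most increases $J$ takes at least $K/3-1$ purchases to reach $\max_g e_g^\star(Q)\le3\,\OPT_2$. On this instance, the number of rounds in (i) for $k=2$ is $O(\log K)$.
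\end{enumerate}
\end{theorem}

\section{Illustrations}\label{sec:examples}

Table~\ref{tab} compares the binormal formula with the bounds of Theorem~\ref{thm:fisher}. For small $J$, the binormal advantage over random guessing is of order $\sqrt J$, while the certified advantage is $J/2+O(J^2)$.

\begin{table}[ht]
\centering
\caption{Binormal AUC and the Range of the Certified AUC $1-e^\star$}\label{tab}
\vspace{1mm}
\begin{tabular}{lcccc}
\hline\hline
Fisher's ratio $J$ & $0.25$ & $1$ & $4$ & $20$\\
\hline
Binormal formula $\Phi(\sqrt J)$ & 0.691 & 0.841 & 0.977 & 1.000\\
Supremum of certified AUC & 0.605 & 0.778 & 0.944 & 0.996\\
Infimum of certified AUC & 0.600 & 0.750 & 0.900 & 0.976\\
\hline\hline
\end{tabular}
\end{table}

The gap between the last two rows comes from unequal class variances. Fix a small $\delta>0$, and consider features whose class means differ by $1$. A \emph{rule-in feature of strength $a$} has variance $1/a$ among positives and $\delta$ among negatives. An unusual value almost certainly marks a positive. A \emph{rule-out feature of strength $b$} has variance $1/b$ among negatives and $\delta$ among positives.

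As $\delta\downarrow0$, their profiles increase to $(1-t)a$ and $tb$. Profiles add for features that are uncorrelated within each class. In the limit, two such rule-in features of strength $10$ give $J=20$ and $e^\star=1/42$. One feature of each kind gives the same $J$, but $e^\star=1/242$. The two kinds complement each other, and Fisher's ratio cannot see this.

\section{Conclusion}

We characterized the optimal ROC curves that means and covariances allow. This gives certificates for the AUC of a feature set and for the gain from a purchase, and an acquisition procedure whose guarantee needs no normality.

The results have limitations. First, Theorem~\ref{thm:main} identifies $e^\star$ as the value of a variational problem, but our closed form only approximates it. We do not claim that the factors $\pi/2$, $64$, and $3$ are optimal. Second, the ranking rules use group membership. Third, the worst case ranges over all distributions with the given moments, so knowledge of supports or tails can certify more. Fourth, labels are binary and moments are exact. We have not tested the procedure on data.

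\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

In this section, a prime on a random variable denotes an independent copy.

\begin{lemma}\label{lem:facts}
For any pair $(P_0,P_1)$, with $\Gamma(u)\coloneqq P_0(\ell>u)$:
\begin{enumerate}
\item[(a)] $2\,\err=\iint\min\{p_1(x)p_0(x'),\,p_0(x)p_1(x')\}=\int_0^\infty\Gamma(u)^2\,du$.
\item[(b)] $\AUC=\frac12+\E_t|\eta_t-\eta_t'|/(4t(1-t))$ for all $t\in(0,1)$.
\item[(c)] Changing each $P_y$ by at most $\eps$ in total variation moves $R$ by at most $4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both integrals in (a) equal $\E_0\min(\ell,\ell')$. Since $R'$ is the decreasing rearrangement of $\ell$, this is $2\int_0^1\alpha R'(\alpha)\,d\alpha=2\,\err$.

For (b), we have $\E_t|\eta_t-\eta_t'|=t(1-t)\iint|p_1(x)p_0(x')-p_0(x)p_1(x')|$. By (a), this is $t(1-t)(2-4\,\err)$.

For (c), the two rates of any test move by at most $\eps$. So the new curve satisfies $\tilde R(\alpha)\le R(\alpha+\eps)+\eps$, where $R=1$ to the right of $1$. Thus $\int(\tilde R-R)_+\le2\eps$, and the same holds with the curves exchanged.
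\end{proof}

\subsection{A Realization Lemma}

Let $P_0,P_1$ be laws of a point $\omega$ in any measurable space, with optimal ROC curve $R$ and posteriors $\eta_t$. Let $\phi(\omega)\in\R^n$ be square integrable under both. For $y=0,1$, let
\[
M_y=\begin{pmatrix}A_y&C_y\\ C_y^\top&N_y\end{pmatrix},\qquad A_y=\E_y\phi\phi^\top,
\]
be positive definite of size $n+d$. We seek $Z\in\R^d$ such that $(\phi,Z)$ has second moment matrix $M_y$ in class $y$. For $a\in\R^n$, put $\tilde a=(a,0)\in\R^{n+d}$ and
\[
B(t,a)\coloneqq\E_t\bigl[\eta_t(1-\eta_t)(a^\top\phi)^2\bigr],\qquad
L(t,a)\coloneqq\min_{w}\ \bigl\{t(w-\tilde a)^\top M_1(w-\tilde a)+(1-t)w^\top M_0w\bigr\} .
\]

\begin{lemma}[\bf Realization]\label{lem:real}
Suppose that $B(t,a)\le L(t,a)$ for all $t\in(0,1)$ and $a\in\R^n$. Let $W$ be any measurable function of $\omega$, and let $\eps\in(0,1)$. Then each $P_y$ extends to a law of $(\omega,\tilde Z)$ such that $(\phi,\tilde Z)$ has second moment matrix exactly $M_y$, and the optimal ROC curve of $(W,\tilde Z)$ is within $5\eps$ of $R$.
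\end{lemma}

\begin{proof}
Write $C_t=tC_1+(1-t)C_0$, $N_t=tN_1+(1-t)N_0$, and $\mathcal L^2=\mathcal L^2(P_0+P_1)$.

\medskip\noindent\textbf{Step 1 (One direction and one base rate).} We claim that for each $t\in(0,1)$ and $v\in\R^d$ there is $z\in\mathcal L^2$ with
\begin{equation}\label{eq:step1}
\E_y[\phi z]=C_yv\quad(y=0,1),\qquad \E_tz^2\le v^\top N_tv .
\end{equation}
For $a,b\in\R^n$, set
\[
f_{a,b}\coloneqq(b+\eta_ta)^\top\phi,\qquad \Lambda(a,b)\coloneqq b^\top C_tv+t\,a^\top C_1v .
\]
The function $f_{a,b}$ is the conditional expectation of $(b+Ya)^\top\phi$ given $\omega$. Hence
\[
\E_tf_{a,b}^2=t(a+b)^\top A_1(a+b)+(1-t)\,b^\top A_0b-B(t,a).
\]
For $c\in\R$, substitute $w=(-b,cv)$ in the definition of $L(t,a)$. This gives
\[
\E_tf_{a,b}^2-2c\,\Lambda(a,b)+c^2\,v^\top N_tv\ \ge\ L(t,a)-B(t,a)\ \ge\ 0 .
\]
As $c$ is arbitrary, $\Lambda(a,b)^2\le(v^\top N_tv)\,\E_tf_{a,b}^2$. So $f_{a,b}\mapsto\Lambda(a,b)$ is a well-defined linear functional. It is represented by some $z$ with $\E_t[f_{a,b}z]=\Lambda(a,b)$ and $\E_tz^2\le v^\top N_tv$. Taking $b=0$ gives $\E_1[\phi z]=C_1v$. Taking $a=0$ then gives $\E_0[\phi z]=C_0v$.

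\medskip\noindent\textbf{Step 2 (All directions at once).} Let $\mathcal K$ be the set of pairs $(K_0,K_1)$ of symmetric matrices for which some $Z\in(\mathcal L^2)^d$ satisfies
\[
\E_y[\phi Z^\top]=C_y,\qquad \E_y[ZZ^\top]\preceq K_y\qquad(y=0,1).
\]
This set is nonempty by Step 1. It is convex because $Z\mapsto ZZ^\top$ is convex in the semidefinite order. We claim that $(N_0,N_1)$ lies in its closure.

If not, there are symmetric $V_0,V_1$ with
\begin{equation}\label{eq:sep}
\inf_{\mathcal K}\ \sum_y\tr(V_yK_y)\ >\ \sum_y\tr(V_yN_y).
\end{equation}
Both are positive semidefinite, since $\mathcal K$ is closed under adding positive semidefinite matrices. Adding a small multiple of the identity to each preserves \eqref{eq:sep}, because it cannot decrease the left side. So we may take them positive definite. Simultaneous diagonalization gives a basis $v_1,\dots,v_d$ and numbers $t_i\in(0,1)$ with
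\[
V_1=\sum_it_i\,v_iv_i^\top,\qquad V_0=\sum_i(1-t_i)\,v_iv_i^\top .
\]
Let $z_i$ satisfy \eqref{eq:step1} for $(t_i,v_i)$, and define $Z$ by $v_i^\top Z=z_i$. Then $\E_y[\phi Z^\top]=C_y$, and
\[
\sum_y\tr\bigl(V_y\,\E_y[ZZ^\top]\bigr)=\sum_i\E_{t_i}z_i^2\le\sum_iv_i^\top N_{t_i}v_i=\sum_y\tr(V_yN_y).
\]
This contradicts \eqref{eq:sep}.

\medskip\noindent\textbf{Step 3 (Exact moments and the prescribed curve).} Let $M_y(Z)$ be the second moment matrix of $(\phi,Z)$ under $P_y$. By Step 2, for each $\delta>0$ there is $Z$ with $M_y(Z)\preceq M_y+\delta\,\mathrm{Id}$ for both $y$. Since $M_y\succ0$, a small $\delta$ gives
\[
\widehat M_y\coloneqq\frac{M_y-(1-\eps)M_y(Z)}{\eps}\succ0\qquad(y=0,1).
\]
This condition is open in $Z\in(\mathcal L^2)^d$. We may therefore take $Z$ constant on the cells of a finite partition. Refine the partition so that $\eta_{1/2}$ varies by at most $\eps/2$ on each cell. Then perturb $Z$ slightly so that its values on distinct cells are distinct.

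The optimal ROC curve of $(W,Z)$ now lies between that of the cell index and $R$. Replacing $\eta_{1/2}$ by its cell average changes it by at most $\eps/2$. So, by Lemma~\ref{lem:facts}(b), the area between those two curves is at most $\eps$.

The upper left block of $\widehat M_y$ is $A_y$; call its other blocks $\widehat C_y$ and $\widehat N_y$. In class $y$, let $\widehat Z$ be $\widehat C_y^\top A_y^{-1}\phi$ plus an independent centered Gaussian vector with covariance $\widehat N_y-\widehat C_y^\top A_y^{-1}\widehat C_y\succ0$. Then $(\phi,\widehat Z)$ has second moment matrix $\widehat M_y$.

Using an independent coin, let $\tilde Z=\widehat Z$ with probability $\eps$, and $\tilde Z=Z$ otherwise. The second moment matrix of $(\phi,\tilde Z)$ is $M_y$. By Lemma~\ref{lem:facts}(c), this last change moves the ROC curve by at most $4\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:order}}

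\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a compatible pair, $B_R(t)\le L(t)$ because the posterior minimizes squared error. Suppose proper curves $R_i$ converge to $R$. By monotonicity they converge pointwise on $(0,1)$, and by concavity $R_i'\to R'$ almost everywhere. The integrand in \eqref{eq:main} is at most $1/t$, so the inequality passes to the limit.

Conversely, let $R$ satisfy \eqref{eq:main}, and choose any pair with optimal ROC curve $R$. Apply Lemma~\ref{lem:real} with $\phi=1$, with $W$ constant, and with
\[
M_y=\begin{pmatrix}1&\mu_y^\top\\ \mu_y&\Sigma_y+\mu_y\mu_y^\top\end{pmatrix}.
\]
Its hypothesis holds because $B(t,a)=a^2B_R(t)$ and $L(t,a)=a^2L(t)$. The laws of $\tilde Z$ form a compatible pair whose curve is within $5\eps$ of $R$.
\end{proof}

The canonical curve satisfies \eqref{eq:main} with equality. To see this, expand $h$ in \eqref{eq:linear} in the doubly orthogonal basis. Basis elements absent from the expansion of $1$ receive coefficient zero, and so
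\begin{equation}\label{eq:equality}
L(t)=\sum_i\min_c\bigl\{t(1-c)^2p_{1i}+(1-t)c^2p_{0i}\bigr\}=B_{R^\circ}(t).
\end{equation}
In particular, $R^\circ$ is allowed.

\begin{proof}[Proof of Corollary~\ref{cor:order}]
In (i), ordered profiles give nested sets by Theorem~\ref{thm:main}. For the converse, apply \eqref{eq:main} for the second report to the canonical curve of the first, and use \eqref{eq:equality}.

In (ii), the bias is at most $1-\min_g\AUC_g\le\max_ge_g^\star$. To approach this value, let the error of a maximizing group tend to $e_g^\star$, and let the curve of another group tend to $R\equiv1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

\paragraph{The bilinear rule.} We have $q(u)\le\frac12(1-u)^2$ for all real $u$. For $-1\le u<0$ this follows from $(1+u)^2+(1-u)^2\ge2$, and the other cases are immediate. By \eqref{eq:psi},
\[
1-D(X_1,X_0)=\sum_{i,j}\frac{2\ell_j}{\ell_i+\ell_j}\,\psi_i(X_1)\psi_j(X_0).
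\]
By independence, the products $\psi_i(X_1)\psi_j(X_0)$ are orthogonal, with second moments $p_{1i}p_{0j}$. Averaging the $(i,j)$ and $(j,i)$ terms gives
\begin{equation}\label{eq:square}
\E\bigl(1-D(X_1,X_0)\bigr)^2=\sum_{i,j}\frac{4\ell_i\ell_j^2}{(\ell_i+\ell_j)^2}\,p_{0i}p_{0j}=\sum_{i,j}\frac{2\ell_i\ell_j}{\ell_i+\ell_j}\,p_{0i}p_{0j}=2\bar e .
\end{equation}
So the rule errs with probability at most $\bar e$. This proves (ii).

\paragraph{The three inequalities.} We have $e^\circ\le e^\star$ because $R^\circ$ is allowed. Next, $D$ is antisymmetric. Writing $q=q(D(x,x'))$, the error of the bilinear rule is therefore
\[
\frac12\iint\bigl[q\,p_1(x)p_0(x')+(1-q)\,p_0(x)p_1(x')\bigr].
\]
By Lemma~\ref{lem:facts}(a), this is at least $\err$. Hence $e^\star\le\bar e$.

For the last inequality we use the standard method for homogeneous kernels \citep[Chapter IX]{hlp}. Let $\Gamma(u)=\sum_{i:\ell_i>u}p_{0i}$, so that $\int\Gamma^2=2e^\circ$. The mixed derivative of $2uv/(u+v)$ is $4uv/(u+v)^3$. Thus \eqref{eq:square} gives
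\[
2\bar e=\int_0^\infty\!\!\int_0^\infty\Gamma(u)\Gamma(v)\,\frac{4uv}{(u+v)^3}\,du\,dv .
\]
Now use $2\Gamma(u)\Gamma(v)\le\Gamma(u)^2\sqrt{u/v}+\Gamma(v)^2\sqrt{v/u}$, symmetry, and the substitution $v=ux$. We obtain
\[
2\bar e\le\int_0^\infty\Gamma(u)^2\,du\cdot\int_0^\infty\frac{4\sqrt x}{(1+x)^3}\,dx=2e^\circ\cdot\frac\pi2 .
\]
This proves (i).

\paragraph{A single score.} For $\alpha\in(0,1]$, let $\theta_i(\alpha)\in[0,1]$ be a most powerful test of size $\alpha$ for the canonical pair. Put $T_\alpha=\sum_i\theta_i(\alpha)\psi_i$. By \eqref{eq:psi},
\[
\E_0T_\alpha^2\le\alpha,\qquad \E_1(1-T_\alpha)^2\le1-R^\circ(\alpha).
\]
Define $s(x)$ as the largest integer $j\ge0$ with $T_{2^{-j}}(x)\ge1/2$. It exists because $T_1=1$ and $T_\alpha(x)\to0$ as $\alpha\to0$. If $s(X_1)\le s(X_0)=j$, then $T_{2^{-j}}(X_0)\ge1/2$ and $T_{2^{-j-1}}(X_1)<1/2$. By independence and Markov's inequality,
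\[
\Pr[s(X_1)\le s(X_0)]\le16\sum_{j\ge0}2^{-j}\bigl(1-R^\circ(2^{-j-1})\bigr)
\le64\sum_{j\ge0}\int_{2^{-j-2}}^{2^{-j-1}}(1-R^\circ)\le64\,e^\circ .
\]
This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:fisher}}

We first prove two supporting lemmas.

\begin{lemma}\label{lem:I}
Every report satisfies $2\bar e\le I\le\frac{\pi^2}2e^\circ$.
\end{lemma}

\begin{proof}
By \eqref{eq:equality}, $(1+\kappa(t))^{-1}=\sum_ip_{1i}/(t\ell_i+1-t)$. Substituting $v=(1-t)/t$ gives
\[
I=\int_0^\infty H(v)^2\,dv,\qquad H(v)\coloneqq\sum_i\frac{p_{1i}}{\ell_i+v}=\int_0^\infty\frac{\Gamma(vx)}{(1+x)^2}\,dx ,
\]
where $\Gamma$ belongs to the canonical pair. Since $(\ell_i+v)(\ell_j+v)\le(v+(\ell_i+\ell_j)/2)^2$, expanding $H^2$ gives $I\ge2\bar e$. Minkowski's integral inequality gives
\[
\|H\|_2\le\|\Gamma\|_2\int_0^\infty\frac{x^{-1/2}}{(1+x)^2}\,dx=\frac\pi2\sqrt{2e^\circ}.\qedhere
\]
\end{proof}

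\begin{lemma}\label{lem:erasure}
If $a,b\ge0$ and $\kappa(t)\le(1-t)a+tb$ on $(0,1)$, then $e^\star\ge1/(2(1+a)(1+b))$.
\end{lemma}

\begin{proof}
Take a pair with three outcomes. One occurs only in class $1$ and one only in class $0$. The third has probability $1/(1+a)$ in class $1$ and $1/(1+b)$ in class $0$. The left side of \eqref{eq:main} equals $1/(1+(1-t)a+tb)$, so the curve of this pair is allowed. Its ranking error is $1/(2(1+a)(1+b))$.
\end{proof}

\paragraph{Part (i).} Let $w=(\Sigma_0+\Sigma_1)^{-1}\Delta$, $a=w^\top\Sigma_1w$, and $b=w^\top\Sigma_0w$. Then $a+b=J$. For any $v$, the Cauchy--Schwarz inequality gives
\[
(v^\top\Delta)^2=(v^\top\Sigma_1w+v^\top\Sigma_0w)^2\le(v^\top\Sigma_tv)\Bigl(\frac at+\frac b{1-t}\Bigr).
\]
Hence $\kappa(t)\le(1-t)a+tb$. The lower bound follows from Lemma~\ref{lem:erasure} and $(1+a)(1+b)\le(1+J/2)^2$.

For the upper bound, we check that $D$ minimizes $\E(1-F(X_1,X_0))^2$ among antisymmetric functions $F$ that are affine in each argument. In the doubly orthogonal basis, the objective separates over unordered pairs of basis elements. For the pair $\{\psi_i,\psi_j\}$ with coefficient $c$, the contribution is
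\[
(1-c)^2p_{1i}p_{0j}+(1+c)^2p_{1j}p_{0i}.
\]
This is smallest at $c=(\ell_i-\ell_j)/(\ell_i+\ell_j)$. For every other pair, the best coefficient is zero. Comparing $D$ with $F(x,x')=w^\top(x-x')/(1+J)$ now gives
\[
2\bar e\le\Bigl(1-\frac J{1+J}\Bigr)^2+\frac J{(1+J)^2}=\frac1{1+J}.
\]

\paragraph{Part (ii).} Take uncorrelated rule-in and rule-out features of strengths $a$ and $b$, as in Section~\ref{sec:examples}. Their profile is
\[
\kappa(t)=\frac{t(1-t)}{t/a+(1-t)\delta}+\frac{t(1-t)}{t\delta+(1-t)/b}.
\]
As $\delta\downarrow0$, it increases to $(1-t)a+tb$. So $J\to a+b$, and dominated convergence gives $I\to1/((1+a)(1+b))$. By Lemmas~\ref{lem:I} and~\ref{lem:erasure},
\begin{equation}\label{eq:limit}
e^\star\to\frac1{2(1+a)(1+b)} .
\end{equation}
The choice $a=b=J_0/2$ gives the lower bound. The rule-in feature alone, with $a=J_0$, gives the upper bound by the same argument with $b=0$.

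\paragraph{Part (iii).} Put $\sigma_y^2=w^\top\Sigma_yw$ and $c_0=\max(w^\top\Delta,0)$. By exchanging the classes and negating $w$ if necessary, assume $\sigma_1\ge\sigma_0$. Then $c_0^2\le J(\sigma_0^2+\sigma_1^2)\le2J\sigma_1^2$.

For $c>c_0$, let $U_1=-c$ with probability $\sigma_1^2/(\sigma_1^2+c^2)$, and $U_1=\sigma_1^2/c$ otherwise. Let $U_0=0$ with probability $1-\eps$, and $U_0=\pm\sigma_0/\sqrt\eps$ with probability $\eps/2$ each. Each $U_y$ has mean $0$ and variance $\sigma_y^2$. Set
\[
X_y=\mu_y+\Sigma_yw\,U_y/\sigma_y^2+G_y,
\]
where $G_y$ is an independent centered Gaussian vector with covariance $\Sigma_y-\Sigma_yww^\top\Sigma_y/\sigma_y^2$. This pair is compatible, and $w^\top X_y=w^\top\mu_y+U_y$. The linear score errs whenever $U_1=-c$ and $U_0=0$. As $c\downarrow c_0$ and $\eps\downarrow0$, the probability of this event tends to $\sigma_1^2/(\sigma_1^2+c_0^2)\ge1/(1+2J)$. \qed

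\subsection{Proof of Theorem~\ref{thm:gain} and Corollary~\ref{cor:cal}}

\begin{lemma}\label{lem:gain}
Let $\xi$ and $\eta$ be the posteriors given $W$ and given $(W,Z)$ at base rate $t$. Then
\[
\AUC(W,Z)-\AUC(W)\ge\frac{3}{2t(1-t)}\bigl(\E_t(\eta-\xi)^2\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $F$ and $G$ be the distribution functions of $\eta$ and $\xi$. Since $\xi=\E_t[\eta\mid W]$, Jensen's inequality shows that $U(x)\coloneqq\int_0^x(F-G)$ is nonnegative, with $U(0)=U(1)=0$. Hence $\int_0^1F(G-F)=\int U\,dF\ge0$. Using $\E_t|\eta-\eta'|=2\int_0^1F(1-F)$ and its analogue for $\xi$, we get
\[
\E_t|\eta-\eta'|-\E_t|\xi-\xi'|=2\int_0^1(G^2-F^2)\ge2\int_0^1(G-F)^2 .
\]
Also,
\[
\E_t(\eta-\xi)^2=\E_t\eta^2-\E_t\xi^2=\int_0^1(2x-1)\bigl(G(x)-F(x)\bigr)\,dx .
\]
By Cauchy--Schwarz, the square of this is at most $\frac13\int_0^1(G-F)^2$. Now apply Lemma~\ref{lem:facts}(b).
\end{proof}

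\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Suppose that $B_W(t,f)\le L(t,f)$ for all $t$ and $f$. Apply Lemma~\ref{lem:real} with $\omega=W$, with $\phi=(1,S)$, and with $M_y$ the reported second moment matrix of $(1,S,Z)$. For $f(S)=a^\top\phi$, the quantities $B(t,a)$ and $L(t,a)$ are $B_W(t,f)$ and $L(t,f)$. We obtain joint laws that agree with the laws of $W$ and with the report, and whose gain is at most $5\eps$. So $\gamma=0$.

Conversely, suppose that $\delta\coloneqq B_W(t,f)-L(t,f)>0$. Take any joint law in the definition of $\gamma$, with posteriors $\xi$ and $\eta$ at base rate $t$. The best predictors of $Yf(S)$ from $W$ and from $(W,Z)$ are $\xi f(S)$ and $\eta f(S)$. The latter has squared error at most $L(t,f)$. Therefore
\[
\E_t\bigl[(\eta-\xi)^2f(S)^2\bigr]\ge\delta .
\]
Choose $c>0$ with $\E_t[f(S)^2\,\mathbf 1\{f(S)^2>c\}]\le\delta/2$. This choice does not depend on the joint law. Since $|\eta-\xi|\le1$, we get $\E_t(\eta-\xi)^2\ge\delta/(2c)$, and Lemma~\ref{lem:gain} gives $\gamma>0$. When $f=1$ we have $\E_t(\eta-\xi)^2\ge\delta$ directly, which gives the stated bound.
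\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
By \eqref{eq:linear}, linear regression at base rate $1/2$ has Brier score $1/(4+2J)$. If $\xi$ is affine in $S$, then $B_W(1/2,1)=1/(4+2J_S)$, and Theorem~\ref{thm:gain} gives the bound.

For sharpness, let $W=S$ have density $2x$ in class $1$ and $2(1-x)$ in class $0$, on $[0,1]$. Then $\xi=S$, $J_S=1$, and $\AUC(W)=5/6$. Let $Z$ be $Y$ plus independent Gaussian noise of vanishing variance. Then $J_{S,Z}\to\infty$. The bound tends to $1/6$, which is the largest possible gain.

If $\xi$ is not affine in $S$, then $B_W(1/2,1)<1/(4+2J_S)$. Let $Z$ be $\xi$ plus centered Gaussian noise that is independent of $(W,Y)$ and has variance smaller than this gap. Then $Z$ adds no information to $W$. But $\E_{1/2}(Y-Z)^2<1/(4+2J_S)$, so $J_{S,Z}>J_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

\paragraph{Part (i).} Let $T$ attain $\OPT_k$, and put $\tau=\frac{\pi^2}2\OPT_k$. By Lemma~\ref{lem:I} and Theorem~\ref{thm:cert}, $I_g(T)\le\tau$ for every $g$. Adding features cannot lower a profile, so $I_g$ is nonincreasing in its argument.

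Fix $g$, $Q$, and $t$. The hypothesis gives $\Sigma_y\succeq\lambda\diag(\Sigma_y)$ for both classes, and hence $\Sigma_t\succeq\lambda\diag(\Sigma_t)$. Following \citet{das}, regress the features in $T\setminus Q$ on those held, using the covariance $\Sigma_t$. Let $C$ be the residual covariance and $\rho$ the residual difference of means. Schur complements preserve the semidefinite order, and residual variances are at most the original ones. Thus $C\succeq\lambda\diag(C)$.

Buying feature $j$ raises $\kappa(t)$ by $u_j=t(1-t)\rho_j^2/C_{jj}$. Buying all of $T\setminus Q$ raises it by $u=t(1-t)\rho^\top C^{-1}\rho$. So $\sum_{j\in T\setminus Q}u_j\ge\lambda u$.

The function $\chi(x)=(1+\kappa(t))^{-2}-(1+\kappa(t)+x)^{-2}$ is increasing and concave, with $\chi(0)=0$. Since $\lambda\le1$, it follows that $\sum_j\chi(u_j)\ge\chi(\lambda u)\ge\lambda\chi(u)$. Integrating over $t$ gives
\[
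\sum_{j\in T\setminus Q}\bigl(I_g(Q)-I_g(Q\cup\{j\})\bigr)\ \ge\ \lambda\bigl(I_g(Q)-I_g(Q\cup T)\bigr)\ \ge\ \lambda\bigl(I_g(Q)-\tau\bigr).
\]
Each round that serves group $g$ therefore multiplies $(I_g-\tau)_+$ by at most $1-\lambda/k$, and other rounds do not increase it. Initially $I_g\le1$. After $N=\lceil(k/\lambda)\ln(1/\OPT_k)\rceil$ rounds serving $g$, we have $I_g\le\tau+\OPT_k<6\,\OPT_k$.

While $\max_gI_g>6\,\OPT_k$, some feature of $T$ remains unbought, and the chosen group has been served fewer than $N$ times. So within $mN$ rounds, $\max_g\bar e_g\le\frac12\max_gI_g\le3\,\OPT_k$. The statements about bias and error follow from Corollary~\ref{cor:order} and Theorem~\ref{thm:cert}.

\paragraph{Part (ii).} Give the two groups identical reports and no owned features. The catalog has $K$ rule-in features of strength $2K$ and one rule-out feature of strength $K$, all uncorrelated within each class. By \eqref{eq:limit}, we can fix $\delta$ so small that $\OPT_2\le1/(4K^2)$. Any two features have $J\le4K$, so Theorem~\ref{thm:fisher} gives $\OPT_2\ge1/(2(1+2K)^2)$.

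Here $J$ is additive, so buying by $J$ takes all the rule-in features first. After $n\le K$ purchases, Lemma~\ref{lem:erasure} gives $e^\star\ge1/(2(1+2nK))$. For this to be at most $3/(4K^2)$, we need $n\ge K/3-1/(2K)$. \qed

\end{document}
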